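# Sharp Sample Size Thresholds for Graph-guided Reweighted Lasso Algorithms under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMSHS algorithm of Chang, Kundu and Long solves a sequence of weighted lasso problems whose weights are smoothed over a known graph. We determine how much a graph can help any algorithm of this form, allowing the weights to depend arbitrarily on the graph, the response, the earlier iterates and the columns selected so far. Suppose that the $p$ covariates are independent standard Gaussian, the graph splits into pathways of size $q=p^{\theta+o(1)}$, and one random pathway carries coefficients $\pm q^{-1/2}$. Write the sample size as $n=2\psi\,\mathrm{var}(y_i)\,q\log p$. If $\psi<(\sqrt{1-\theta}-\sqrt\theta)_+^2$, then with high probability every such algorithm runs for a power of $p$ iterations before it selects a single important variable. Above this threshold, suitably tuned EMSHS matches oracle least squares from its third iteration on. If the support is unrelated to the graph, the threshold for finding most of it is $1-\theta$, among algorithms with $p^{o(1)}$ iterations whose weights are not exponentially small. The graph therefore does not lower the threshold when $\log q=o(\log p)$. In the pathway model, replacing the first few lasso steps by ridge steps removes the barrier, and $n\gg q+\log p$ suffices.

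**Keywords:** adaptive Bayesian shrinkage; EM algorithm; lower bound; oracle property; structured variable selection.

## 1. Introduction

Genomic studies often measure far more covariates than subjects, and databases of pathways describe how those covariates are related. A main reason to use such a graph is that many weak effects in one pathway may be detectable together when none is detectable alone. Graphs have been incorporated through network penalties (Li and Li, 2008) and Markov random field priors (Li and Zhang, 2010; Ročková and George, 2014).

Chang, Kundu and Long (2016) proposed to smooth the logarithms of Laplace shrinkage parameters over the graph. Their EM algorithm, EMSHS, scales well because its update for the coefficients is a weighted lasso. They state an oracle property for $p=O\{\exp(n^U)\}$ covariates and $q=O(n^u)$ effects of order at least $q^{-1/2}$, provided that $2u+U<1$. Their assumptions make the coupling between neighbors vanish, so they do not quantify a benefit from the graph.

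Other work suggests that the benefit could be large. On a graph of bounded degree, a connected signal can be estimated efficiently from about $q+\log p$ observations instead of $q\log p$ (Hegde et al., 2015), and this order is optimal (Barik et al., 2017). Cao and Lee (2020) and Nandy and Sen (2023) study the value of a network for other Bayesian procedures.

Less is known about the limits of reweighting. Wainwright (2009) found the threshold $2q\log(p-q)$ for a single lasso with small noise. Candès et al. (2008) observed that reweighting helps little when the coefficients have equal magnitude, whereas Khajehnejad et al. (2011) proved that it helps for a class of continuously distributed coefficients. Lower bounds for local search, Markov chains and low-degree polynomials (Gamarnik and Zadik, 2022; Chen et al., 2024; Bandeira et al., 2022) concern unstructured supports. We know of no lower bound that covers arbitrary adaptive weights together with a known graph.

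We prove such a bound for Gaussian designs. It applies to EMSHS with any hyperparameters, and to every algorithm obtained from it by changing the prior on the shrinkage parameters. For independent covariates, disjoint pathways of equal size and effects of equal magnitude, we show that suitably tuned EMSHS attains the bound, including its constant. In this model the condition $2u+U<1$ can be relaxed to $u+U<1$, while for $u+U>1$ every reweighting rule needs $p^{1-o(1)}$ iterations. A fixed number of initial ridge steps extends the range to $\max(u,U)<1$.

Section 2 defines the algorithms, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model Specification

Consider the model
$$\mathbf y=X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_0^2I_n),$$
where $X$ has columns $\mathbf x_1,\dots,\mathbf x_p$ and is independent of $\epsilon$. Let $\mathcal G=\langle V,E\rangle$ be a known graph on $V=\{1,\dots,p\}$. The support $\mathcal A_0$ of $\beta_0$ consists of the $q$ important variables. The oracle estimator $\widehat\beta^{\rm or}$ is least squares on $\mathcal A_0$, extended by zeros.

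We write $\|\cdot\|$ for the Euclidean norm and "w.h.p." for "with probability tending to one". The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 EM Algorithm

EMSHS has hyperparameters $\mu,\nu,a_\omega,b_\omega,a_\sigma,b_\sigma$. Put $c_3=n+p+2a_\sigma+2$ and $\xi_j^{(t)}=\sigma^{(t)}\exp(\alpha_j^{(t)})$. The algorithm starts from $\alpha^{(0)}=\mu\mathbf 1$ and $\sigma^{(0)}=\{(\|\mathbf y\|^2+2b_\sigma)/c_3\}^{1/2}$. Iteration $t$ has four steps.

- **E-step.** For $(j,k)\in E$, set $\omega_{jk}=2\nu a_\omega/\{2\nu b_\omega+(\alpha_j^{(t-1)}-\alpha_k^{(t-1)})^2\}$.

- **M-step for $\beta$.** Set
$$\beta^{(t)}=\operatorname*{argmin}_\beta\ \tfrac12\|\mathbf y-X\beta\|^2+\sum_j\xi_j^{(t-1)}|\beta_j|.\tag{1}$$

- **M-step for $\sigma$.** Set $\sigma^{(t)}=\{c_2+(c_2^2+8c_1c_3)^{1/2}\}/(2c_3)$, where $c_1=\frac12\|\mathbf y-X\beta^{(t)}\|^2+b_\sigma$ and $c_2=\sum_j\exp(\alpha_j^{(t-1)})|\beta_j^{(t)}|$.

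- **M-step for $\alpha$.** Let $\alpha^{(t)}$ minimize
$$\frac1{2\nu}\Big\{\|\alpha-\mu\mathbf 1\|^2+\sum_{(j,k)\in E}\omega_{jk}(\alpha_j-\alpha_k)^2\Big\}-\sum_j\alpha_j+\frac1{\sigma^{(t)}}\sum_j|\beta_j^{(t)}|e^{\alpha_j}.\tag{2}$$

Our upper bounds assume that (2) is minimized exactly. Our lower bounds also allow any number of Newton steps in its place.

If (1) has several minimizers, we take the one whose support comes first in a fixed ordering of sets by size. Its active columns are linearly independent, since otherwise a move along a null vector would give a minimizer with smaller support. It is therefore well defined and has at most $n$ nonzero entries.

Let $\mathcal A^{(t)}$ be the support of $\beta^{(t)}$. Let $\mathcal S_t=\bigcup_{s\le t}\mathcal A^{(s)}$ be the set of variables selected so far, with $\mathcal S_0=\emptyset$.

**Definition.** A *reweighted lasso scheme* iterates (1), where $\xi^{(t)}\in(0,\infty]^p$ is any measurable function of $\mathcal G$, $\mathbf y$, $\beta^{(1)},\dots,\beta^{(t)}$, the columns $X_{\mathcal S_t}$ and independent randomization. An infinite weight forces a zero coefficient.

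This class contains EMSHS. It also contains local linear approximation (Zou and Li, 2008), started at zero, for any penalty that is concave in $(|\beta_1|,\dots,|\beta_p|)$ and has positive partial derivatives. The penalty need not be separable. Runs over a grid of tuning values, with or without warm starts, can be concatenated into one scheme.

### 2.3 Role of Exact Zeros

A variable that has never been selected could be deleted without changing the iterates. Hence the graph cannot pool the evidence in a pathway until one of its variables has entered unaided.

This suggests the following heuristic. Suppose that $n$ and $q$ are both $p^{\theta+o(1)}$, and that the marginal $z$-scores of the important variables have mean $\pm\sqrt{2\psi\log p}$. The largest of them is about $(\sqrt\psi+\sqrt\theta)\sqrt{2\log p}$ in magnitude. The $n$th largest null score is about $\sqrt{2(1-\theta)\log p}$. These agree when $\psi$ equals
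$$\psi^*(\theta)=\big(\sqrt{1-\theta}-\sqrt\theta\big)_+^2 .$$
We show that $p^{o(1)}$ rounds of adaptive reweighting cannot improve on this calculation.

## 3. Theoretical Properties

### 3.1 Lower Bound for Arbitrary Graphs

Suppose that the following conditions hold.

- **(A1)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and largest eigenvalue at most $\tau$.
- **(A2)** $\beta_0$ is drawn independently of $(X,\epsilon)$, with $|\mathcal A_0|=q$ and $P(j\in\mathcal A_0)\le\kappa q/p$ for all $j$.
- **(A3)** For every value of $\beta_0$, we have $\Sigma_{\mathcal A_0\mathcal A_0^c}=0$, $\mathrm{var}(y_i)=v$ and $\max_j|\mathrm{corr}(x_{ij},y_i)|\le\rho\le2^{-1/2}$.

Assumption (A2) says that the location of the signal is unknown. Its shape may be known exactly. Assumption (A3) permits correlation among the important variables and among the unimportant ones. It excludes correlation between the two groups, as does the ideal scenario in the simulations of Chang et al. (2016).

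**Theorem 1.** *Assume (A1)–(A3). The following statements hold for every graph and every reweighted lasso scheme.*

*(a) For $N\ge0$ and $\delta>0$, put*
$$\ell=\log\frac{p}{2\kappa\tau(N+n)},\qquad I=\frac{n\rho^2}{2}(1+\delta+\rho^2).$$
*Let $F_N$ be the event that some $t$ satisfies $|\mathcal S_{t-1}|\le N$ and $\mathcal S_t\cap\mathcal A_0\ne\emptyset$. If $\ell\ge I$, then*
$$P(F_N)\le q\exp\{-(\sqrt\ell-\sqrt I)^2\}+P\{\chi_n^2>(1+\delta)n\}.$$

*(b) Let $n,p\to\infty$ with $\kappa\tau=p^{o(1)}$, $\max(n,q)\le p^{\theta+o(1)}$, $\rho\to0$ and $n\rho^2/(2\log p)\to\psi<\psi^*(\theta)$. Put*
$$\gamma^*=1-\theta-(\sqrt\psi+\sqrt\theta)^2>0.$$
*For every $0\le\gamma<\gamma^*$, w.h.p. none of the first $p^\gamma$ iterates contains an important variable.*

**Remark 1.** The theorem applies to connected supports on any graph whose components have at least $q$ vertices and whose maximum degree is $L=p^{o(1)}$. In a rooted spanning tree of each component, repeatedly remove a minimal descendant subtree with at least $q$ vertices. Each such subtree has at most $Lq$ vertices, so we obtain at least $p/\{(L+1)q\}$ disjoint connected $q$-sets. A uniform choice among them satisfies (A2) with $\kappa=L+1$. With $\Sigma=I_p$, $q\ge2$ and coefficients $\pm q^{-1/2}$, (A3) holds with $\rho^2=1/(qv)$.

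### 3.2 Oracle Property above the Threshold

Consider now the following conditions as $n\to\infty$.

- **(B1)** The entries of $X$ are independent $\mathcal N(0,1)$, $\sigma_0>0$ is fixed, and the nonzero coefficients are $\pm q^{-1/2}$. Thus $v=1+\sigma_0^2$.
- **(B2)** We have $q\to\infty$, $q+\log p=o(n)$, $n\le p$, and
$$\frac{\log q}{\log p}\to\theta\in[0,1),\qquad\frac{n}{2vq\log p}\to\psi\in[0,\infty].$$
- **(B3)** Every connected component of $\mathcal G$, called a pathway, has $q$ vertices, and $\mathcal A_0$ is a pathway.

The signs and the edges inside each pathway are arbitrary. When the important pathway is chosen uniformly and $\psi<\psi^*(\theta)$, Theorem 1(b) applies with $\kappa=\tau=1$ and the same $\theta$ and $\psi$.

We call an algorithm *oracle equivalent from iteration $t_1$* if w.h.p. $\mathcal A^{(t)}\subset\mathcal A_0$ for all $t\ge t_1$, and
$$\sup_{t\ge t_1}\sqrt n\,\|\beta^{(t)}-\widehat\beta^{\rm or}\|\to_p0.$$
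Such iterates inherit the asymptotic normality of least squares. They miss only $o_p(q)$ important variables, because $\|\beta^{(t)}-\beta_0\|\to_p0$.

**Theorem 2.** *Assume (B1)–(B3).*

*(a) If $\psi>\psi^*(\theta)$, there are hyperparameters, depending only on $(n,p,q,\sigma_0,\theta,\psi)$, for which EMSHS is oracle equivalent from iteration 3.*

*(b) If in addition $v\psi>\sigma_0^2\theta$, then w.h.p. $\mathrm{sign}(\beta^{(t)})=\mathrm{sign}(\beta_0)$ for all $t\ge3$.*

*(c) If $0<\psi<\psi^*(\theta)$ and $\gamma>\gamma^*$, some reweighted lasso scheme w.h.p. selects an important variable within $p^\gamma$ iterations.*

Hence both the threshold and the exponent in Theorem 1(b) are sharp. The extra condition in (b) makes the oracle estimator itself sign consistent, and it is automatic when $\theta=0$.

**Remark 2.** Let $\log p\sim n^U$ and $q\sim n^u$ with $0<u,U<1$, so that $\theta=0$. If $u+U<1$, then $\psi=\infty$ and Theorem 2 gives the full oracle property. If $u+U>1$, then $\psi=0$ and $\gamma^*=1$. Every scheme then needs $\exp\{(1-o(1))n^U\}$ iterations to select one important variable.

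**Remark 3.** Chang et al. (2016) assume that the largest eigenvalue of the sample correlation matrix is bounded. That matrix has trace $p$ and rank at most $n$, so the assumption forces $p=O(n)$. We therefore impose conditions on the population matrix.

### 3.3 Threshold for an Uninformative Graph

To measure the contribution of the graph, we compare with a support that is unrelated to it. This covers both a randomly mis-specified graph and the absence of a graph.

**Theorem 3.** *Assume (B1) and (B2) with $0<\psi<\infty$. Let $\beta_0$ be independent of $(X,\epsilon)$, with $\mathcal A_0$ uniform among all $q$-subsets of $V$.*

*(a) Let $\psi<1-\theta$. Consider any reweighted lasso scheme whose weights are at least a nonrandom $\xi_*\le1$ with $\log(1/\xi_*)=o(n)$. If $T=p^{o(1)}$, then $|\mathcal S_T\cap\mathcal A_0|=o_p(q)$.*

*(b) Let $\psi>1-\theta$. Some scheme with constant or infinite weights and $T=\lceil\log p\rceil$ satisfies $|\mathcal S_T\,\triangle\,\mathcal A_0|=o_p(q)$.*

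**Remark 4.** For finding all but a vanishing fraction of the important variables, a correct pathway graph thus multiplies the required sample size by $\psi^*(\theta)/(1-\theta)$. This factor is $1$ at $\theta=0$ and $1/4$ at $\theta=1/5$. For $\theta\ge1/2$, any fixed positive multiple of $q\log p$ observations suffices with the graph.

### 3.4 Oracle Property with Initial Ridge Steps

Chang et al. (2016) chose (1) over an update based on the normal mixture form of the Laplace prior, partly because (1) gives exact zeros. With the latent scales set to their prior means $2e^{-2\alpha_j}$, the mixture update is
$$\beta^{(t)}=\operatorname*{argmin}_\beta\ \|\mathbf y-X\beta\|^2+\tfrac12\sum_j\exp(2\alpha_j^{(t-1)})\beta_j^2.\tag{3}$$
We use (3) in the first $k\ge1$ iterations and leave all other steps unchanged.

**Theorem 4.** *Assume (B1)–(B3) and*
$$n\ge1600\,v\,(q+\log p)^{1-2^{-k}}(q\log p)^{2^{-k}}.\tag{4}$$
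*There are hyperparameters, depending only on $(n,p,q,\sigma_0,k)$, for which the modified algorithm is oracle equivalent from iteration $k+2$.*

**Remark 5.** If $k=\lceil\log_2\log\log p\rceil$, then (B2) implies (4) for large $n$. In the setting of Remark 2, it suffices to fix $k$ with $\max(u,U)+2^{-k}\min(u,U)<1$. The order $q+\log p$ is familiar from the group lasso (Huang and Zhang, 2010). The point of Theorem 4 is that the barrier in Theorem 1 comes from the lasso step, since the family of priors is unchanged.

## 4. Discussion

In the pathway model, suitably tuned EMSHS has the best threshold among all reweighted lasso schemes with $p^{o(1)}$ iterations. No other prior on the shrinkage parameters can lower it. Further gains require a step, such as (3), through which unselected variables affect the weights.

The lower bounds concern iterates and make no claim about the global posterior mode. They do not cover algorithms started from a dense estimator. The upper bounds use the values of $q$ and $\sigma_0$, together with very large values of $\nu$, $a_\omega$ and $a_\sigma$. They show what is attainable and are not tuning recommendations. Whether EMSHS attains $\psi^*(\theta)$ when edges join important and unimportant variables remains open.

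## Appendix

We condition throughout on any auxiliary randomization. We use two standard facts about (1).

- All minimizers have the same residual $\mathbf r$, which is the projection of $\mathbf y$ onto $\{\mathbf r:|\mathbf x_j'\mathbf r|\le\xi_j\text{ for all }j\}$. In particular, $\|\mathbf r\|\le\|\mathbf y\|$.
- By the Karush–Kuhn–Tucker (KKT) conditions, $\beta$ is a minimizer exactly when its residual lies in this set and $\mathbf x_j'\mathbf r=\xi_j\,\mathrm{sign}(\beta_j)$ whenever $\beta_j\ne0$.

Let $P_0$ be the law under which $\beta_0$, $X$ and $\mathbf y\sim\mathcal N(0,vI_n)$ keep their marginal distributions but are independent.

### Proof of Theorem 1

For $\mathcal D\subset V$, the *run without $\mathcal D$* uses the same weight rule but constrains $\beta_{\mathcal D}$ to be zero. It depends only on $(\mathcal D,\mathbf y,X_{\mathcal D^c})$, and we mark its quantities with a tilde. The first lemma is a form of the locality property of linear programs; see Gärtner and Welzl (2001).

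**Lemma 1.** *(a) If $\mathcal S_t\cap\mathcal D=\emptyset$, the two runs agree through iteration $t$.*

*(b) Suppose that $\mathcal S_{t-1}\cap\mathcal D=\emptyset$. If $|\mathbf x_j'\tilde{\mathbf r}^{(t)}|>\tilde\xi_j^{(t-1)}$ for some $j\in\mathcal D$, then $\mathcal A^{(t)}$ meets $\mathcal D$. If the reverse strict inequality holds for all $j\in\mathcal D$, it does not.*

*Proof.* Equal histories give equal weights. If the chosen minimizer vanishes on $\mathcal D$, it is also the chosen minimizer of the constrained problem. Induction gives (a).

In the first case of (b), $\mathcal A^{(t)}\cap\mathcal D=\emptyset$ would give $\mathbf r^{(t)}=\tilde{\mathbf r}^{(t)}$, contradicting the KKT conditions. In the second case, $\tilde\beta^{(t)}$ solves the full problem with strict inequalities on $\mathcal D$. Every minimizer then vanishes on $\mathcal D$. ∎

The next lemma is the usual change of measure by Rényi divergence; see, for example, Mironov (2017).

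**Lemma 2.** *Let $Q_0=\mathcal N(0,I_n)$ and $Q_1=\mathcal N(\rho\mathbf w,(1-\rho^2)I_n)$, where $\rho^2\le1/2$ and $\|\mathbf w\|^2\le(1+\delta)n$. Put $I=n\rho^2(1+\delta+\rho^2)/2$. For $k>1$ and measurable $f:\mathbb R^n\to[0,1]$,*
$$\int f\,dQ_1\le e^{(k-1)I}\Big(\int f\,dQ_0\Big)^{1-1/k}.$$

*Proof.* A Gaussian integral gives
$$\int\Big(\frac{dQ_1}{dQ_0}\Big)^kdQ_0=\big[(1-\rho^2)^{k-1}\{1+(k-1)\rho^2\}\big]^{-n/2}\exp\frac{k(k-1)\rho^2\|\mathbf w\|^2}{2\{1+(k-1)\rho^2\}}.$$
We have $-\log(1-x)\le x+x^2$ on $[0,1/2]$, and $-\log(1+x)\le-x+x^2/2$ for $x\ge0$. The logarithm of the first factor is therefore at most $n(k^2-1)\rho^4/4\le nk(k-1)\rho^4/2$. The integral is at most $e^{k(k-1)I}$, and Hölder's inequality completes the proof. ∎

We will combine this lemma with the identity
$$\inf_{k>1}\exp\{(k-1)I-(1-1/k)\ell\}=\exp\{-(\sqrt\ell-\sqrt I)^2\},\qquad \ell\ge I.\tag{5}$$

**Lemma 3.** *Assume (A1). For Borel sets $R_j\subset\mathbb R^n$, put $\Gamma=\sum_jP(\mathbf x_j\in R_j)$. Then*
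$$P(\mathbf x_j\in R_j\text{ for some }j)\ge\min(\Gamma,1)/(2\tau).$$

*Proof.* We use a variance bound of the type in Beśka and Ciesielski (2006). Expand $1_{R_j}=\sum_ac_{ja}H_a$ in the orthonormal Hermite basis on $\mathbb R^n$. Then $\mathbb E\,H_a(\mathbf x_j)H_b(\mathbf x_k)=1(a=b)\Sigma_{jk}^{|a|}$. By Schur's inequality for entrywise products, each matrix $(\Sigma_{jk}^m)_{j,k}$ with $m\ge1$ has largest eigenvalue at most $\tau$.

Hence $K=\sum_j1(\mathbf x_j\in R_j)$ satisfies $\mathrm{var}(K)\le\tau\sum_{j,a}c_{ja}^2=\tau\Gamma$. By the Cauchy–Schwarz inequality, $P(K>0)\ge\Gamma/(\Gamma+\tau)$. The claim follows because $\tau\ge1$. ∎

*Proof of Theorem 1.* Consider the run without $\mathcal A_0$. It is determined by $\mathcal F=(\beta_0,\mathbf y,X_{\mathcal A_0^c})$, which has the same law under $P$ and $P_0$ by (A3). For $j\in\mathcal A_0$, define
$$R_j=\big\{\mathbf x:\ |\mathbf x'\tilde{\mathbf r}^{(t)}|>\tilde\xi_j^{(t-1)}\text{ for some }t\text{ with }|\tilde{\mathcal S}_{t-1}|\le N\big\}.$$
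Let $g_j$ be the standard Gaussian measure of $R_j$, and put $\Gamma=\sum_{j\in\mathcal A_0}g_j$.

Given $\mathcal F$, each important column has a density under both laws. Since the weights are positive, the equalities $|\mathbf x_j'\tilde{\mathbf r}^{(t)}|=\tilde\xi_j^{(t-1)}$ have probability zero. Apply Lemma 1 up to the first iteration that selects an important variable. It gives, almost surely under both laws,
$$F_N=\{\mathbf x_j\in R_j\text{ for some }j\in\mathcal A_0\}.\tag{6}$$

Under $P_0$, the full run is independent of $\mathcal A_0$. The union of the sets $\mathcal S_t$ with $|\mathcal S_{t-1}|\le N$ has at most $N+n$ elements. Hence (A2) gives $P_0(F_N)\le\kappa q(N+n)/p$. Given $\mathcal F$, the rows of $X_{\mathcal A_0}$ are independent $\mathcal N(0,\Sigma_{\mathcal A_0\mathcal A_0})$ under $P_0$. Lemma 3 and (6) therefore yield
$$\mathbb E\min(\Gamma,1)\le2\tau P_0(F_N)\le qe^{-\ell}.\tag{7}$$

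Under $P$ and given $\mathcal F$, an important column has law $\mathcal N(\rho_j\mathbf y/\sqrt v,(1-\rho_j^2)I_n)$ with $|\rho_j|\le\rho$. Let $Y=\{\|\mathbf y\|^2\le(1+\delta)nv\}$. On $Y$, (6), Lemma 2 and concavity give
$$P(F_N\mid\mathcal F)\le e^{(k-1)I}\sum_{j\in\mathcal A_0}g_j^{1-1/k}\le q\,e^{(k-1)I}(\Gamma/q)^{1-1/k}.$$
We may replace $\Gamma$ by $\min(\Gamma,1)$ in the final bound, because that bound is at least one when $\Gamma=1$. Jensen's inequality and (7) now give
$$P(F_N\cap Y)\le q\exp\{(k-1)I-(1-1/k)\ell\}.$$
Part (a) follows from (5).

For (b), take $N=np^\gamma$. Then $\ell\ge\{1-\theta-\gamma-o(1)\}\log p$ and $I=\{(1+\delta)\psi+o(1)\}\log p$. For small fixed $\delta$, we have $\sqrt{1-\theta-\gamma}-\sqrt{(1+\delta)\psi}>\sqrt\theta$. The bound in (a) therefore tends to zero. ∎

### Proof of Theorem 2

Let $m_j^{(t)}$ be the average of $|\beta_l^{(t)}|$ over the component containing $j$. We first show that EMSHS can approximate the rule $\xi_j=\eta/m_j$, which resembles the group bridge weights of Huang et al. (2009).

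**Lemma 4.** *Fix $n$, $p$ and $\xi_0,\eta,\varepsilon>0$. There are hyperparameters with the following property, whether $\beta$ is updated by (1) or by (3). If $\|\mathbf y\|\le n$ and $\|\beta^{(s)}\|_1\le n$ for $1\le s\le t$, then for all $j$,*
$$|\xi_j^{(0)}/\xi_0-1|\le\varepsilon,\qquad\max_{0\le s\le t}|(\sigma^{(s)})^2/\eta-1|\le\varepsilon,\qquad\max_{1\le s\le t}\Big|\frac1{\xi_j^{(s)}}-\frac{m_j^{(s)}}\eta\Big|\le\varepsilon.$$

*Proof.* Set $\mu=\log(\xi_0/\sqrt\eta)$, $b_\omega=1$ and $b_\sigma=\eta a_\sigma$. We will choose $\nu$, then $a_\omega$, then $a_\sigma$, each sufficiently large. Suppose for now that $\sigma\in[\sqrt\eta/2,2\sqrt\eta]$ in the current and earlier iterations. The minimizer of (2) satisfies
$$\frac{|\beta_j|e^{\alpha_j}}\sigma=1+\frac{\mu-\alpha_j}\nu+\frac1\nu\sum_{k\sim j}\omega_{jk}(\alpha_k-\alpha_j).\tag{8}$$
Evaluating (8) at the largest and smallest coordinates gives
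$$\underline\alpha:=\min\{\mu,\log(\sqrt\eta/(2n))\}\le\alpha_j\le\mu+\nu.\tag{9}$$

Since (9) also holds for the preceding iterate, every $\omega_{jk}$ tends to infinity uniformly as $a_\omega\to\infty$. Comparing (2) with its value at $\mu\mathbf 1$ gives
$$\sum_{(j,k)\in E}\omega_{jk}(\alpha_j-\alpha_k)^2\le2\nu(p\nu+2ne^\mu/\sqrt\eta).$$
Thus the oscillation of $\alpha$ on each component tends to zero uniformly.

Average (8) over a component, so that the edge terms cancel, and divide by $\xi_j=\sigma e^{\alpha_j}$. As $a_\omega\to\infty$,
$$\frac{m_j}{\sigma^2}=\frac1{\xi_j}+\frac{(\mu-\alpha_j)e^{-\alpha_j}}{\nu\sigma}+o(1).$$
The function $|\mu-x|e^{-x}$ is bounded on $[\underline\alpha,\infty)$, and this interval does not depend on $\nu$. We can therefore choose $\nu$ and then $a_\omega$ so that $|m_j/\sigma^2-1/\xi_j|\le\varepsilon/2$.

Finally, $0\le c_1-b_\sigma\le n^2/2$, and (9) for the preceding iterate gives $c_2\le ne^{\mu+\nu}$. Hence $\sigma^{(s)}\to\sqrt\eta$ uniformly as $a_\sigma\to\infty$, and the same holds for $\sigma^{(0)}$. For large $a_\sigma$, induction on $s$ justifies the supposition on $\sigma$ and gives all three bounds. ∎

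Under (B1) and (B2), the event
$$\mathcal E=\Big\{\|\mathbf y\|^2\le2nv,\ \ \max_j\|\mathbf x_j\|\le2\sqrt n,\ \ X_{\mathcal A_0}'X_{\mathcal A_0}\succeq\tfrac n2I_q,\ \ \|\widehat\beta^{\rm or}-\beta_0\|\le\tfrac14\Big\}$$
holds w.h.p. Here we use the bound of Davidson and Szarek (2001): the smallest singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$. Put $\Lambda=5\sqrt{nv\log p}$.

**Lemma 5.** *Assume (B1)–(B3). Use the hyperparameters of Lemma 4 with $\varepsilon\le n^{-3}$ and $\eta q=o(\sqrt n)$. Let $t_0\ge1$. Suppose that w.h.p. $\|\beta^{(s)}\|_1\le n$ for $s\le t_0$ and*
$$\frac{m_j^{(t_0)}}\eta\ge\frac{9\sqrt q}n\quad(j\in\mathcal A_0),\qquad\frac{m_j^{(t_0)}}\eta\le\frac1{2\Lambda}\quad(j\notin\mathcal A_0).\tag{10}$$
*If all later iterations use (1), the algorithm is oracle equivalent from iteration $t_0+2$.*

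*Proof.* We use the witness construction of Wainwright (2009). Let $b(\xi)$ and $\mathbf r(\xi)$ be the solution and residual of the lasso restricted to $\mathcal A_0$, with weights $\xi\in[0,\infty)^q$. Subtracting the KKT conditions shows that $d=b(\xi)-b(\bar\xi)$ satisfies $\|X_{\mathcal A_0}d\|^2\le\|\xi-\bar\xi\|\,\|d\|$. Thus, on $\mathcal E$,
$$\|b(\xi)-b(\bar\xi)\|\le\tfrac2n\|\xi-\bar\xi\|,\qquad\|\mathbf r(\xi)-\mathbf r(\bar\xi)\|\le\sqrt{2/n}\,\|\xi-\bar\xi\|.\tag{11}$$

The residuals $\mathbf r(iq^{-1/2}\mathbf 1)$, $i=0,\dots,n$, are independent of the unimportant columns. By a union bound, w.h.p. all their inner products with those columns are at most $4\sqrt{nv\log p}$ in magnitude. The rest of the argument is deterministic on this event and $\mathcal E$.

By (10) and Lemma 4, the weights are at least $\Lambda$ off $\mathcal A_0$. On $\mathcal A_0$ they are at most $n/(8\sqrt q)$, and $|\xi_j-\xi_k|\le2\varepsilon\xi_j\xi_k\le1/n$. Hence $\xi_{\mathcal A_0}$ is within distance 2 of one of the vectors $iq^{-1/2}\mathbf 1$. By (11),
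$$\max_{j\notin\mathcal A_0}|\mathbf x_j'\mathbf r(\xi_{\mathcal A_0})|\le4\sqrt{nv\log p}+6<\Lambda.$$
The next iterate is therefore $b(\xi_{\mathcal A_0})$, extended by zeros.

Taking $\bar\xi=0$ in (11) shows that this iterate is within $1/4$ of $\widehat\beta^{\rm or}$, and hence within $1/2$ of $\beta_0$. Its $\ell_1$ norm is at most $n$. Moreover, $m_j\ge1/(2\sqrt q)$ on $\mathcal A_0$ and $m_j=0$ elsewhere. So (10) holds again, now with weights at most $3\eta\sqrt q$ on $\mathcal A_0$. Induction and (11) give $\|\beta^{(t)}-\widehat\beta^{\rm or}\|\le6\eta q/n=o(n^{-1/2})$ for all $t\ge t_0+2$. ∎

Put $Z_j=\mathbf x_j'\mathbf y/\|\mathbf y\|$. Under (B1) and given $(\beta_0,\mathbf y)$, the vector $Z$ is $\mathcal N(\beta_0\|\mathbf y\|/v,\ I_p-\beta_0\beta_0'/v)$. With an independent standard normal variable $\zeta$, the vector $W=Z-\beta_0(\|\mathbf y\|/v-\zeta/\sqrt v)$ is $\mathcal N(0,I_p)$. When $0<\psi<\infty$, it follows that, uniformly in $j$,
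$$Z_j=W_j+\mathrm{sign}(\beta_{0j})\{1+o_p(1)\}\sqrt{2\psi\log p}.\tag{12}$$

**Lemma 6.** *Assume (B1) and (B2) with $0<\psi<\infty$. Fix $0<a_-<a<a_+$ and put $J_\pm=\{j:|Z_j|>\sqrt{2a_\pm\log p}\}$. Partition $V$ into nonrandom blocks $\mathcal B$, and suppose that $\max_{\mathcal B}|J_-\cap\mathcal B|=o_p(q)$. On each block, fit a lasso with common weight $\xi=\xi(\mathbf y)=\{1+o_p(1)\}\sqrt{2anv\log p}$. Then w.h.p. the resulting coefficients satisfy*
$$\widehat\beta_j=0\ \ (j\notin J_-),\qquad|\widehat\beta_j|\ge n^{-1/2}\ \ (j\in J_+),\qquad\max_j|\widehat\beta_j|\le C\sqrt{(\log p)/n}.$$

*Proof.* By the Davidson–Szarek bound and a union bound, w.h.p. $X_J'X_J\succeq(n/2)I$ for all $J$ with $|J|\le cn/\log p$. This includes every $J_-\cap\mathcal B$. By (12), w.h.p. $\max_j|\mathbf x_j'\mathbf y|\le C\sqrt{n\log p}$.

For $j\in\mathcal B$, let $\mathbf u_j$ be the fitted vector of the lasso restricted to $J=(J_-\cap\mathcal B)\setminus\{j\}$. The KKT conditions give
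$$\|\mathbf u_j\|^2\le\mathbf u_j'\mathbf y\le\sqrt{2/n}\,\|\mathbf u_j\|\,\|X_J'\mathbf y\|.$$
Hence $\max_j\|\mathbf u_j\|=o_p(\sqrt{q\log p})=o_p(\sqrt n)$.

The vector $\mathbf u_j$ is a function of $\mathbf y$ and the columns other than $\mathbf x_j$. Given these and $\beta_0$, the column $\mathbf x_j$ is Gaussian with covariance at most $I_n$ and mean
$$\beta_{0j}(\beta_{0j}\mathbf x_j+\epsilon)/(\beta_{0j}^2+\sigma_0^2).$$
These means have norm $O_p(\sqrt{n/q})=O_p(\sqrt{\log p})$, uniformly in $j$. A union bound gives $\max_j|\mathbf x_j'\mathbf u_j|=o_p(\sqrt{n\log p})$. Therefore, uniformly in $j$,
$$d_j:=|\mathbf x_j'(\mathbf y-\mathbf u_j)|-\xi=\|\mathbf y\|\big\{|Z_j|-\sqrt{2a\log p}+o_p(\sqrt{\log p})\big\}.$$

W.h.p. $d_j<0$ for all $j\notin J_-$. The lasso on $\mathcal B$ then equals the lasso on $J_-\cap\mathcal B$. For $j\in J_-\cap\mathcal B$, let $f(b)$ be the minimum of the latter objective with $\beta_j=b$, omitting the term $\xi|b|$. Then $f'(0)=-\mathbf x_j'(\mathbf y-\mathbf u_j)$. The function $f$ is $(n/2)$-strongly convex, and $f'$ is $\|\mathbf x_j\|^2$-Lipschitz because the residual is a projection. Since $\widehat\beta_j$ minimizes $f(b)+\xi|b|$, on $\mathcal E$ we have
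$$(d_j)_+/(4n)\le|\widehat\beta_j|\le2(d_j)_+/n.$$
The remaining two claims follow. ∎

*Proof of Theorem 2.* For (a), use Lemma 4 with $\varepsilon=n^{-3}$ and $\xi_0=\sqrt{2anv\log p}$, where $a$ and $\eta$ are chosen below. The initial weights have a common value $\xi^{(0)}$ that depends only on $\mathbf y$. Also, w.h.p. $\|\beta^{(1)}\|_1\le\|\mathbf y\|^2/(2\xi^{(0)})\le n$. By Lemma 5, it suffices to verify (10) at $t_0=1$ with $\eta q=o(\sqrt n)$.

*Case 1: $\psi>1$.* Fix $1<a<\psi$ and take $\eta=n^{-2}$. The residual of the lasso restricted to $\mathcal A_0$ is independent of the other columns and has norm at most $\|\mathbf y\|$. Since $a>1$, a union bound shows that w.h.p. $\mathcal A^{(1)}\subset\mathcal A_0$.

For a fixed $j\in\mathcal A_0$, w.h.p. $|\mathbf x_j'\mathbf y|=\{1+o_p(1)\}n/\sqrt q\ge(1+c)\xi^{(0)}$. The KKT conditions then give
$$4n\|\beta^{(1)}\|_1\ge|\mathbf x_j'X\beta^{(1)}|\ge c\,\xi^{(0)}.$$
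Thus $m_j^{(1)}\ge1/(nq)$ on $\mathcal A_0$, and (10) follows.

*Case 2: $\psi^*(\theta)<\psi\le1$.* Here $\theta>0$, and we can fix
$$\max(\theta,1-\theta,\psi)<a_-<a<a_+<(\sqrt\psi+\sqrt\theta)^2.$$
Representation (12) gives three counts.

1. The expected number of unimportant variables in $J_-$ is at most $2p^{1-a_-}=o(q)$. Since $a_->\psi$, only $o_p(q)$ important variables lie in $J_-$. Thus $|J_-|=o_p(q)$.
2. Fix an integer $K>1/(a_--\theta)$. The probability that some unimportant pathway has $K$ members in $J_-$ is at most $p(2qp^{-a_-})^K\to0$.
3. Fix $b$ with $(\sqrt{a_+}-\sqrt\psi)^2<b<\theta$. W.h.p., $J_+$ contains every $j\in\mathcal A_0$ with $\mathrm{sign}(\beta_{0j})W_j>\sqrt{2b\log p}$. Their number is binomial with mean $p^{\theta-b+o(1)}$, so w.h.p. it exceeds $p^c$.

Apply Lemma 6 with a single block. W.h.p.,
$$m_j^{(1)}\ge\frac{p^c}{q\sqrt n}\quad(j\in\mathcal A_0),\qquad m_j^{(1)}\le\frac{C\sqrt{\log p}}{q\sqrt n}\quad(j\notin\mathcal A_0).$$
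So (10) holds with $\eta=(\log p)^2/q$. Moreover, $\eta q=o(\sqrt n)$ because $\theta>0$. This proves (a).

For (b), a Gaussian union bound conditional on $X$ gives
$$\max_j|\widehat\beta_j^{\rm or}-\beta_{0j}|\le\{1+o_p(1)\}\sigma_0\sqrt{2(\log q)/n}.$$
If $v\psi>\sigma_0^2\theta$, this is w.h.p. at most $(1-c)q^{-1/2}$. The claim then follows from (a).

For (c), fix $\gamma^*<\gamma_1<\min(\gamma,1-\theta)$. Divide the pathways into $\lceil p^{\gamma_1}\rceil$ nearly equal groups. Run three iterations of EMSHS on each group in turn, with infinite weights elsewhere. The group containing $\mathcal A_0$ satisfies (B1)–(B3) with $\theta_1=\theta/(1-\gamma_1)$ and $\psi_1=\psi/(1-\gamma_1)$. The inequalities $\gamma_1>\gamma^*$ and $\psi>0$ give $\psi_1>\psi^*(\theta_1)$, so (a) applies to that group. ∎

### Proof of Theorem 3

For (a), we interpolate between successive iterates and rule out one intermediate value of the overlap with $\mathcal A_0$. The idea of a forbidden overlap is borrowed from overlap gap arguments (Gamarnik and Zadik, 2022).

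Fix $0<\delta<1/4$ with $(1+2\delta)\psi<1-\theta$. Put $h=\lceil\delta q\rceil$ and $M=\lceil p^7/\xi_*^2\rceil$, so that $\log(TM)=o(n)$.

For $t\le T$ and $0\le i\le M$, solve (1) with the weights $\xi^{(t-1)}$ but with response $(i/M)\mathbf y$. Let $\mathbf r_{t,i}$ be the residual, and let $\mathcal S_{t,i}$ be the union of the support with $\mathcal S_{t-1}$. Put $K_{t,i}=|\mathcal S_{t,i}\cap\mathcal A_0|$. Then
$$|\mathcal S_{t,i}|\le nT,\qquad K_{1,0}=0,\qquad K_{t+1,0}=K_{t,M}=|\mathcal S_t\cap\mathcal A_0|.$$
As in Lemma 1(a), deleting variables outside $\mathcal S_{t,i}$ changes none of $\xi^{(t-1)}$, $\mathbf r_{t,i}$ and $\mathcal S_{t,i}$.

*Step 1: w.h.p. no $K_{t,i}$ equals $h$.* Draw an $h$-subset $\mathcal H$ of $\mathcal A_0$ uniformly, and put $\mathcal D=\mathcal A_0\setminus\mathcal H$. Let $\tilde{\mathcal S}_{t,i}$ be computed without $\mathcal D$. With $Y=\{\|\mathbf y\|^2\le(1+\delta)nv\}$,
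$$P(K_{t,i}=h,\,Y)=\binom qhP(\mathcal S_{t,i}\cap\mathcal A_0=\mathcal H,\,Y)\le2^qP(\mathcal H\subset\tilde{\mathcal S}_{t,i},\,Y).$$

Under $P_0$ and given $\mathcal D$, the set $\mathcal H$ is uniform among the $h$-subsets of $\mathcal D^c$ and is independent of $\tilde{\mathcal S}_{t,i}$. Hence
$$P_0(\mathcal H\subset\tilde{\mathcal S}_{t,i})\le\Big(\frac{nT}{p-q}\Big)^h=e^{-\ell},\qquad\ell=\{1-\theta+o(1)\}h\log p.$$

Given $(\beta_0,\mathcal H,\mathbf y)$, the laws of $X_{\mathcal D^c}$ under $P$ and $P_0$ differ only in the component $X_{\mathcal H}\beta_{0\mathcal H}/\|\beta_{0\mathcal H}\|$. The orthogonal components are standard Gaussian and independent of it under both laws. On $Y$, Lemma 2 applies to this component with $\rho^2=h/(qv)$, so that
$$I\le\{(1+2\delta)\psi+o(1)\}h\log p.$$
Jensen's inequality and (5) give $P(K_{t,i}=h,\,Y)\le2^qe^{-ch\log p}\le e^{-cn}$. A union bound over $(t,i)$ completes this step.

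*Step 2: w.h.p. $K_{t,i+1}\le K_{t,i}+1$ for all $t$ and $i$.* Projections are nonexpansive, so $\|\mathbf r_{t,i+1}-\mathbf r_{t,i}\|\le\|\mathbf y\|/M$. On $\mathcal E$, every $j\in\mathcal S_{t,i+1}\setminus\mathcal S_{t,i}$ therefore satisfies
$$\Big||\mathbf x_j'\mathbf r_{t,i}|-\xi_j^{(t-1)}\Big|\le\Delta:=3n\sqrt v/M.\tag{13}$$
Since $\Delta\le\xi_*/2$, this forces $\|\mathbf r_{t,i}\|\ge\xi_*/(4\sqrt n)$.

Suppose that two important variables $j$ and $k$ enter together. Then $\mathbf r_{t,i}$ and the weights equal those computed without $\{j,k\}$, which are functions of $\mathbf y$ and the remaining columns. Given these and $\beta_0$, the pair $(\mathbf x_j'\tilde{\mathbf r}_{t,i},\mathbf x_k'\tilde{\mathbf r}_{t,i})$ is Gaussian with covariance at least $(\sigma_0^2/v)\|\tilde{\mathbf r}_{t,i}\|^2I_2$. When $\|\tilde{\mathbf r}_{t,i}\|\ge\xi_*/(4\sqrt n)$, the probability that both variables satisfy (13) is thus at most $Cn\Delta^2/\xi_*^2$. Summing over $j,k,t,i$ gives at most
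$$CTq^2n^3/(M\xi_*^2)\le CT/p^2\to0.$$

W.h.p., the overlap starts at zero, rises by at most one at each step and never equals $h$. Hence $|\mathcal S_T\cap\mathcal A_0|<h$. Since $\delta$ can be arbitrarily small, (a) follows.

For (b), fix $1-\theta<a_-<a<a_+<\psi$. Split $V$ into $T$ nearly equal blocks. Iteration $t$ uses weight $\sqrt{2anv\log p}$ on block $t$ and infinite weights elsewhere. By (12), both $|J_-\setminus\mathcal A_0|$ and $|\mathcal A_0\setminus J_+|$ are $o_p(q)$. The expected number of important pairs that share a block is $O(q^2/T)$, so $\max_{\mathcal B}|\mathcal A_0\cap\mathcal B|=o_p(q)$. Lemma 6 gives $J_+\subset\mathcal S_T\subset J_-$ w.h.p., which proves (b). ∎

### Proof of Theorem 4

Let $M_j$ be the average of $|\mathbf x_l'\mathbf y|$ over the pathway containing $j$. On an unimportant pathway, the scores $Z_l$ form a standard Gaussian vector. Its norm exceeds $\sqrt q+2\sqrt{\log p}$ with probability at most $p^{-2}$. On the important pathway, $M_j\ge q^{-1/2}\beta_0'X'\mathbf y=\{1+o_p(1)\}n/\sqrt q$. Thus, w.h.p.,
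$$M_j\le M_0:=4\sqrt{nv(q+\log p)/q}\quad(j\notin\mathcal A_0),\qquad M_j\ge\frac n{2\sqrt q}\quad(j\in\mathcal A_0).\tag{14}$$

Put $K=2^k$, and define $\xi_0$ by $\xi_0^K=4\Lambda(2M_0)^{K-1}$. Use the hyperparameters of Lemma 4, and write $w_j^{(t)}=1/\xi_j^{(t)}$. The solution of (3) is
$$\beta^{(t)}=DX'(I_n+XDX')^{-1}\mathbf y,\qquad D=\mathrm{diag}\{2(\sigma^{(t-1)}w_j^{(t-1)})^2\}.$$

Hold $n,p,k$ fixed and let $\eta,\varepsilon\to0$. All limits below are uniform on $\mathcal E$, where the data are bounded. Initially, $w_j^{(0)}\to1/\xi_0$. Suppose that $w_j^{(t-1)}$ tends to a bounded limit $w_j$ that is constant on each pathway. Then $D\to0$, $\beta^{(t)}\to0$ and $m_j^{(t)}/\eta\to2M_jw_j^2$. By Lemma 4, $w_j^{(t)}$ has the same limit. Induction gives
$$\frac{m_j^{(k)}}\eta\to(2M_j)^{K-1}\xi_0^{-K}=\frac1{4\Lambda}\Big(\frac{M_j}{M_0}\Big)^{K-1}.$$

By (14), this limit is at most $1/(4\Lambda)$ off $\mathcal A_0$. On $\mathcal A_0$ we have $(M_j/M_0)^2\ge n/\{64v(q+\log p)\}$, so the limit is at least $10\sqrt q/n$ provided that
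$$n^K\ge\{64v(q+\log p)\}^{K-1}\cdot40000\,vq\log p.$$
Since $K\ge2$, this follows from (4).

Now choose $\eta\le n^{-2}$ and $\varepsilon\le n^{-3}$ small enough that, on $\mathcal E$ and (14), the first $k$ iterates have $\ell_1$ norm at most $n$ and (10) holds with $t_0=k$. Lemma 5 completes the proof. ∎
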